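# Open-ended Scientific Discovery at the Optimal Recovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open-ended discovery system chooses its experiments before it knows which hypothesis they will have to certify. Yang et al. (2026) prove that possibility frontier search eventually certifies a near-optimal hypothesis. They assume a finite state space, sub-Gaussian log-likelihood ratios, and a non-starvation condition on the algorithm's own trajectory. We remove the last two assumptions for the unchanged algorithm, and show that it can be $|\Theta|-1$ times slower than necessary. We then determine the best possible recovery time. As the error level $\delta$ tends to zero, the price of not knowing the target is exactly a scheduling constant $\kappa(\theta^\star)$. A new design, *deadline search*, attains it on finite models and on Gaussian models with arbitrary state spaces. Uniformly over the latter, its relative excess is $O(1/\log\log(1/\delta))$, and this order is also optimal.

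## 1 Introduction

Language models can propose scientific hypotheses far faster than laboratories can test them, so experiments are the scarce resource in automated discovery. Yang et al. (2026) give this problem a statistical form. An anytime-valid version space records the states of nature that the data have not excluded, and a generator proposes claims. A claim is certified once it contains the version space. Their main theorem bounds the probability that no near-optimal claim is certified after $t$ experiments.

That theorem assumes *non-starvation*: every surviving state outside the target must receive information at a positive linear rate from the first round on. Its authors note that identifiability does not imply this property for their design. The theorem therefore leaves open whether their algorithm always recovers, and how its speed compares with what is possible.

How fast can discovery be when the target has not yet been proposed? Classical active testing optimizes experiments for a question fixed in advance. Here one sequence of experiments must serve every claim the generator might produce, certifying coarse claims early while preparing for fine ones.

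**Contributions.** We first prove exponential recovery for the unchanged frontier search, with no non-starvation or tail assumption (Theorem 1). The worst-case factor in this bound is tight (Proposition 2). We then introduce *deadline search*, which is ready to certify every true claim within $(1+o(1))\kappa(\theta^\star)$ times the budget of an oracle that knows the claim (Theorem 2). Its guarantee also covers uncountable state spaces. Finally, we show that no valid procedure can improve the constant $\kappa(\theta^\star)$ at any state (Theorem 3), or the order of the uniform remainder (Theorem 4).

## 2 Setup and Background

### 2.1 Problem Setting

**Environment.** The unknown state $\theta^\star$ lies in a set $\Theta$ of cardinality $n\ge2$, possibly infinite. The action set $\mathcal A$ has $k<\infty$ elements. In round $t$ the learner chooses $A_t$ and observes $M_t$ with density $f_{\theta^\star}(\cdot\mid A_t)$. Distinct states have different laws under some action. Let $\ell_t(\theta)$ be the likelihood and $N_t\in\mathbb N^{\mathcal A}$ the vector of action counts. Let $\mathrm{KL}_A(\theta,\vartheta)$ be the Kullback–Leibler divergence under action $A$. For $x\in\mathbb R_+^{\mathcal A}$, put
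$$
I(x;\theta,\vartheta):=\sum_A x_A\,\mathrm{KL}_A(\theta,\vartheta),\qquad \gamma(\theta,\vartheta):=\max_A\mathrm{KL}_A(\theta,\vartheta).
$$
We write $\mathbb P=\mathbb P_{\theta^\star}$ and $L:=\log(1/\delta)$. All events considered are assumed measurable.

**Version space.** The evidence $E_t(\theta)$ is a nonnegative supermartingale under $\mathbb P_\theta$ with $E_0=1$. Define
$$
V_t^{\zeta}:=\{\theta:\max_{s\le t}E_s(\theta)<1/\zeta\},\qquad V_t:=V_t^\delta .
$$
By Ville's inequality, $\theta^\star\in V_t^\zeta$ for all $t$ with probability at least $1-\zeta$. We consider two model classes.

* *Finite models.* Here $n<\infty$ and $E_t(\vartheta)=\sum_\theta w_\vartheta(\theta)\ell_t(\theta)/\ell_t(\vartheta)$, with probability weights $w_\vartheta(\theta)\ge w_{\min}>0$. A positive number divided by zero is $+\infty$. Set $b:=L+\log(1/w_{\min})$.
* *Gaussian models.* Here $\Theta$ is any subset of $(\mathbb R^\nu)^{\mathcal A}$, and $M_t\sim\mathcal N(\theta_{A_t},\mathrm{Id})$. Unless stated otherwise, the evidence is the normal mixture of Appendix C.

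**Recovery.** A claim is a set $H\subsetneq\Theta$. In each round $t\ge0$, after $V_t$ is formed, a generator adds claims to an archive. The archive keeps every claim that meets $V_t$. The certified set $\mathsf C_t$ consists of the archived claims with $\varnothing\ne V_t\subseteq H$.

The *targets* $\mathcal H^\star_\varepsilon$ are the generator-reachable claims containing $\theta^\star$ whose utility is within $\varepsilon$ of the best such claim. The learner *recovers* at round $t$ if $\mathsf C_t\cap\mathcal H^\star_\varepsilon\ne\varnothing$. The form of the utility plays no role below. As in Yang et al., we analyze the run with stopping disabled, and we keep their assumption on the generator.

**Assumption 1 (Generator coverage).** Whenever some target contains $V_t\neq\varnothing$ and no target is yet certified, the generator produces a certified target in round $t$ with conditional probability at least $q>0$.

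### 2.2 Background

**The existing guarantee.** Theorem 1 of Yang et al. states, for finite models, that
$$
\mathbb P(\mathsf C_t\cap\mathcal H^\star_\varepsilon=\varnothing)\le\delta+\min_{0\le\tau\le t}\big\{R_\tau+(1-q)^{t-\tau+1}\big\},\tag{1}
$$
with $R_0=1$ and $R_\tau=1\wedge|\Theta\setminus H|\exp\{-(\tau\Gamma-b)_+^2/(2\tau\sigma^2)\}$. Here $H$ is a target and $\sigma^2$ is a sub-Gaussian proxy for the log-likelihood ratios. The rate $\Gamma>0$ is supplied by the non-starvation assumption: almost surely on the event that $\theta^\star$ is never excluded,
$$
\sum_{s=1}^{t}I(\rho_s;\theta^\star,\vartheta)\ge t\Gamma\quad\text{for all }t\ge1,\ \vartheta\in V_t\setminus H,\tag{2}
$$
where $\rho_s$ is the conditional law of $A_s$.

The generator part of their argument applies to any design. Appendix A proves it in the following form.

**Lemma 1 (after Yang et al.).** Under Assumption 1, Eq. (1) holds whenever $R_\tau\ge\mathbb P(\theta^\star\in V_\tau,\ V_\tau\not\subseteq H)$ for some target $H$.

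**Oracle benchmark.** For a claim $H\ni\theta^\star$, define
$$
D_H:=\sup_{\rho}\inf_{\vartheta\notin H}I(\rho;\theta^\star,\vartheta)\ \le\ \gamma_H:=\inf_{\vartheta\notin H}\gamma(\theta^\star,\vartheta),
$$
where $\rho$ ranges over probability vectors. Even a learner that knows $H$ needs $(1-o(1))L/D_H$ experiments to certify it with probability tending to one (Chernoff, 1959). If $\gamma_H=0$, no valid procedure certifies $H$ with probability above $\delta$. Both facts are verified in Appendix E.

## 3 Frontier Search without Non-starvation

Consider a finite model. Let $d_A(\theta,\vartheta)\in[0,\infty)$ be a discrepancy that vanishes when the two laws agree. Assume that each distinct pair has $d_A>0$ for some $A$. While $|V_t|\ge2$, possibility frontier search derives from its archive a nonempty set $\mathcal P_t$ of pairs of distinct states in $V_t$. It then draws $A_{t+1}$ from
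$$
\rho_{t+1}\in\arg\max_\rho\min_{(\theta,\vartheta)\in\mathcal P_t}\sum_A\rho(A)d_A(\theta,\vartheta).\tag{3}
$$
We use nothing else about $\mathcal P_t$. Let $\Gamma_{\rm all}$ be the value of (3) over all distinct pairs in $\Theta$. The uniform allocation shows that $\Gamma_{\rm all}>0$.

For $\lambda\in(0,1)$, define the Rényi divergence and a separation constant by
$$
\mathrm{KL}^\lambda_A(\theta,\vartheta):=-\frac1\lambda\log\int f_\theta(\cdot\mid A)^{1-\lambda}f_\vartheta(\cdot\mid A)^{\lambda},
$$
$$
\Delta_\lambda:=\min_{A,\theta,\vartheta:\ d_A(\theta,\vartheta)\ge\Gamma_{\rm all}}\max\{\mathrm{KL}_A^\lambda(\theta^\star,\theta),\mathrm{KL}_A^\lambda(\theta^\star,\vartheta)\}.
$$
Two different laws cannot both equal the true law, so $\Delta_\lambda>0$. If it is infinite, any positive number may be used in its place.

**Theorem 1 (Recovery without non-starvation).** Run frontier search on any finite model, with any generator and any tie-breaking. Let $m:=\min\{n-1,k\}$. For all $\lambda\in(0,1)$ and $\tau\ge0$,
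$$
\mathbb P(|V_\tau|\ge2)\le R_\tau:=(n-1)\exp\{-\lambda(\Delta_\lambda\lfloor\tau/m\rfloor-b)\}.
$$
Under Assumption 1, if a target exists, Eq. (1) holds with this $R_\tau$.

**Interpretation.** The failure probability falls to $\delta$ exponentially fast, even when (2) is false or the KL divergences are infinite. A state may be starved for a long time, but each action in the support of (3) is informative about *some* surviving false state. The proof is in Appendix B. Section 5 shows that the factor $m$ cannot be removed, which motivates a different design.

## 4 Optimal Open-ended Discovery

From now on, all KL divergences are finite, as in the rate model of Yang et al.

### 4.1 Deadlines

An oracle needs about $L/\gamma(\theta,\vartheta)$ rounds to exclude $\vartheta$ when $\theta$ is true. We give each $\vartheta$ a deadline proportional to this time and ask when all deadlines can be met.

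A *schedule* is a coordinatewise nondecreasing map $x:[0,\infty)\to\mathbb R_+^{\mathcal A}$ with $\sum_Ax_A(s)=s$. Define
$$
\kappa(\theta):=\inf\Big\{c:\ \text{some schedule }x\text{ has } I\big(x(c/\gamma(\theta,\vartheta));\theta,\vartheta\big)\ge1\ \text{ for all }\vartheta\ne\theta\Big\}.\tag{4}
$$

**Proposition 1.** We have $1\le\kappa(\theta)\le\min\{n-1,k\}$, and some schedule $x_\theta$ attains (4).

*Proof.* The lower bound follows from $I(x(s);\theta,\vartheta)\le s\gamma(\theta,\vartheta)$. For the upper bound, choose a best action for each $\vartheta$ and split time evenly over the set of chosen actions. Schedules are 1-Lipschitz, so a minimizing sequence has a locally uniformly convergent subsequence. Each constraint passes to the limit. ∎

For finite $\Theta$, (4) is a linear program. Order the alternatives $\vartheta_1,\vartheta_2,\dots$ by decreasing $\gamma(\theta,\cdot)$. Then minimize $c$ over vectors $0\le x^1\le x^2\le\cdots$ with $\|x^i\|_1\le c/\gamma(\theta,\vartheta_i)$ and $I(x^i;\theta,\vartheta_i)\ge1$.

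### 4.2 Deadline Search

The learner cannot simply follow $x_{\theta^\star}$. On a continuous space it never learns $\theta^\star$ exactly. Nearby states can have very different optimal schedules, and switching between schedules can miss deadlines. Deadline search therefore runs $J\ge3$ schedules at once, each with weight $\eta:=1/J$. It replaces the oldest one whenever its clock doubles.

**Assumption 2 (Regular model).** There are $C\ge1$, $\lambda>0$ and a nondecreasing sequence $0\le r_t=o(t)$ with the following properties.

* *Stability.* For all $A,\theta,\theta',\vartheta$,
$$\big|\sqrt{\mathrm{KL}_A(\theta,\vartheta)}-\sqrt{\mathrm{KL}_A(\theta',\vartheta)}\big|\le C\sqrt{\gamma(\theta,\theta')}.$$
* *Growth.* For every design, state $\theta$ and $y>0$, with $\mathbb P_\theta$-probability at least $1-e^{-y}$,
$$\log E_t(\vartheta)\ge(1-\eta)I(N_t;\theta,\vartheta)-r_t-y/\lambda\quad\text{for all }t,\vartheta .$$

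Unlike (2), this condition concerns only the model and the evidence, and both of our classes satisfy it.

**Lemma 2.** Every finite model with finite KL divergences satisfies Assumption 2 with constant $r_t$. Every Gaussian model satisfies it with $C=1$, $\lambda=\eta/2$ and $r_t=k\nu J\log(1+2Jt)$.

The proof is in Appendix C. Fix a planning level $\zeta\in(0,1)$ and set
$$
g(s):=r_{2s+k}+\Big(1+\frac1\lambda\Big)\log\frac1\zeta,\qquad \Lambda:=2^{J+1}C^2kJ^3,\qquad \beta(s):=\frac{L+\Lambda g(s)}{(1-\eta)^3}.
$$

> **Algorithm 1: Deadline Search.** For stages $s=1,2,\dots$:
>
> 1. For each action $A$, set the quota
> $$X_A(s):=\Big\lceil \frac{\eta s}{k}+\eta\sum_{j\ge0:\ 2^j<s}x^{(j)}_A\big(\min\{s,2^{j+J}\}\big)\Big\rceil .$$
> 2. Perform experiments, in any order, until the counts equal $X(s)$. After each one, update $V_t$ and call the generator.
> 3. If $s=2^j$, choose $\theta_j\in V_t^\zeta$ with $\kappa(\theta_j)\le(1+\eta)\inf_{V_t^\zeta}\kappa$, or a fixed state if $V_t^\zeta=\varnothing$. With $\beta_j:=\beta(2^{j+J})$, define the plan $x^{(j)}(\cdot):=\beta_j\,x_{\theta_j}(\cdot/\beta_j)$.

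The design does not depend on $\varepsilon$, the utility or the generator.

### 4.3 Theoretical Analysis

**Recovery time.** For a claim $H\ni\theta^\star$ with $\gamma_H>0$, let $s_H$ be the least integer $s\ge2^J$ such that
$$
s\gamma_H\ge(1+\eta)^3\kappa(\theta^\star)\,\beta(2^Js).\tag{5}
$$
It exists because $r_t=o(t)$. Put $T_H:=\lceil(1+3\eta)s_H\rceil+k$.

**Theorem 2 (Recovery of deadline search).** Under Assumption 2, with probability at least $1-2\zeta$,
$$
V_{T_H}\subseteq H\quad\text{simultaneously for all claims }H\ni\theta^\star\text{ with }\gamma_H>0 .
$$
If Assumption 1 also holds and such an $H$ is a target, then Eq. (1) holds with
$$
R_\tau=\min\Big\{2\zeta+\mathbf 1\{\tau<T_H\},\ \exp\Big[-\lambda\Big(\frac{(1-\eta)\eta\gamma_H}{k}\Big\lfloor\frac{\tau-k}2\Big\rfloor-L-r_\tau\Big)\Big]\Big\}.
$$

**Corollary 1 (Explicit rates).**

(a) Fix a finite model and $\alpha>0$. With $J$ large enough and $\zeta=1/L$, for all small $\delta$, all $\theta^\star$ and all claims $H\ni\theta^\star$,
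$$T_H\le(1+\alpha)\,\kappa(\theta^\star)L/\gamma_H .$$

(b) In Gaussian models, take $J=\lfloor\frac14\log_2L\rfloor$ and $\zeta=e^{-L^{1/4}}$. There is $L_0$, depending only on $k$ and $\nu$, such that for $L\ge L_0$,
$$
T_H\le\Big(1+\frac{30}{\log L}\Big)\frac{\kappa(\theta^\star)L}{\gamma_H}+2L^{1/4}
$$
for every $\Theta$, every $\theta^\star$, and every claim $H\ni\theta^\star$ with $\gamma_H\ge e^{-L^{1/4}}$.

The proofs are in Appendix D. Part (b) involves neither the number of states nor their minimum separation.

**Lower bounds.** A *valid procedure* chooses experiments and nested sets $V_t$ in any way such that $\mathbb P_\theta(\theta\in V_t\ \forall t)\ge1-\delta$ for every state and generator. It knows the model, but sees the generator only through its proposals.

Starting from an empty archive, let the generator $\mathsf G_\vartheta$ propose nothing while $\vartheta\in V_t$, and $H=\Theta\setminus\{\vartheta\}$ afterwards. For $\vartheta\ne\theta^\star$, it satisfies Assumption 1 with $q=1$, and $D_H=\gamma_H=\gamma(\theta^\star,\vartheta)$. Every guarantee based on Assumption 1 must therefore cover it.

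Call a valid procedure *$(c,p)$-timely at $\theta^\star$* if, against each $\mathsf G_\vartheta$ with $\vartheta\neq\theta^\star$, it recovers at some round $t\le c/\gamma(\theta^\star,\vartheta)$ with probability at least $p$. Write $L_p:=pL-\log2$.

**Theorem 3 (The constant is exact).** In every model and at every state $\theta^\star$, a $(c,p)$-timely procedure has $c\ge\kappa(\theta^\star)L_p$.

**Theorem 4 (The remainder is necessary).** Let $L\ge1$ and $S:=\lceil\log_2(900L)\rceil$. There is a Gaussian model with $k=4$, $\nu=2$ and $4S+8$ states, including states $\theta^0,\theta^1$, with the following properties.

1. For $e\in\{0,1\}$, we have $\kappa(\theta^e)\le9/8$, and $2^{-S}\le\gamma(\theta^e,\vartheta)\le2$ for all $\vartheta\ne\theta^e$.
2. A procedure that is $(c,p)$-timely at both $\theta^0$ and $\theta^1$ has
$$c\ge\frac98\Big(1+\frac1{50(S+1)}\Big)L_p .$$

The proofs are in Appendix E.

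**Interpretation.** Since $D_H\le\gamma_H$, deadline search is ready to certify a target within $(1+o(1))\kappa(\theta^\star)$ times the oracle budget $L/D_H$. Theorem 3 rules out any smaller factor when the success probability tends to one.

In the model of Theorem 4, a procedure with $p\ge1-L^{-1/2}$ must exceed $\kappa(\theta^e)L$ by a factor $1+\Omega(1/\log L)$ at one of the two states. Corollary 1(b) matches this order. Thus $1/\log\log(1/\delta)$ is the true order of the uniform remainder, already with four actions and finitely many states.

### 4.4 Related Work

**Autonomous discovery.** The framework, the frontier design and the decomposition (1) are due to Yang et al. (2026), the closest earlier work. Ma et al. (2026) combine anytime-valid evidence with learned revisions of the model class.

**Active testing.** Optimal rates for a known question go back to Chernoff (1959) and Garivier and Kaufmann (2016). Later work treats multiple answers (Degenne and Koolen, 2019), infinitely many answers (Poiani et al., 2025), elimination with finite-sample bounds (Lin et al., 2026) and general dominated models (Degenne and Serré, 2026). All of these samplers are given the map from states to correct answers. Huang (2026) asks how well one design serves several objectives that share their information constraints. In our problem the constraints themselves are hidden.

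**Design for many questions.** G-optimal designs serve all predictions of a linear model with one fixed allocation, at a factor equal to the dimension (Kiefer and Wolfowitz, 1960). Jourdan et al. (2023) bound best-arm errors at all accuracies at once. Our constant $\kappa$ depends on the state and permits time-varying allocations, in the spirit of incremental optimization (Chrobak et al., 2008).

**Techniques.** Averaging staggered plans adapts averaging fixed horizon control (Lin et al., 2012) to a logarithmic clock. Optimistic planning was used for pure exploration by Degenne et al. (2019). The counting in Theorem 1 resembles eluder arguments (Russo and Van Roy, 2013). Our lower bounds start from the change of measure of Kaufmann et al. (2016).

## 5 Synthetic Examples

The following examples are analytical. Each uses scalar Gaussian measurements with unit variance.

**Frontier search can lose a factor $n-1$.** Let $\Theta=\mathcal A=\{0,\dots,n-1\}$, $\theta^\star=0$ and $a\in(0,1)$. In state $j$, action $0$ has mean $j\sqrt{2a}$, and action $i\ge1$ has mean $\sqrt2\,\mathbf 1\{i=j\}$. Use the finite mixture with uniform weights and $d_A=\mathrm{KL}_A$. The archive starts empty and the generator proposes $\{\max V_t\}$. The only target is $H=\{0\}$, and $q=1$.

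**Proposition 2.** In this example, for every $c<n-1$, the probability that frontier search recovers within $cL$ rounds tends to zero as $\delta\to0$.

The proof is in Appendix B. Here $\mathrm{KL}^\lambda_A=(1-\lambda)\mathrm{KL}_A$ and $\Delta_\lambda\ge(1-\lambda)a$. Theorem 1 thus gives recovery within $cL$ rounds, with probability tending to one, for every $c>(n-1)/a$. The two bounds meet as $a\to1$. In contrast, $\gamma_H\ge1$, and always playing action $0$ shows that $\kappa(0)\le1/a$. Deadline search needs only about $L/a$ rounds.

**Fixed exploration can lose a factor $k/2$.** Let $\mathcal A=\{1,\dots,k\}$, and let state $j\in\{0,\dots,k\}$ have means $\sqrt2\,\mathbf 1\{A\le j\}$. Every alternative to $j$ differs from it at action $j$ or $j+1$, so $\kappa(j)\le2$. Adjacent states differ at a single action, so any fixed allocation is at least $k$ times slower than the oracle for some pair.

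**Non-starvation bounds can lose a factor $k$.** Let $\mathcal A=\{1,\dots,k\}$, $\Theta=\{0,\dots,k\}$ and $\theta^\star=0$, with $\mathrm{KL}_i(0,j)=B^{-i}\mathbf 1\{i=j\}$ for some $B>1$. Playing the actions in order, action $i$ for time $B^i$, gives $\kappa(0)\le B/(B-1)$.

Now take any design. Its first allocation $\rho_1$ is the same against every $\mathsf G_i$, and $\rho_1(i)\le1/k$ for some $i$. For small $\delta$, condition (2) at $t=1$ then forces $\Gamma\le\gamma_H/k$ for the target $H=\Theta\setminus\{i\}$. The existing bound is therefore vacuous until round $kL/\gamma_H$, whichever design it is applied to. For large $B$, deadline search recovers at about $L/\gamma_H$.

## 6 Conclusion and Limitations

Frontier search recovers without non-starvation or tail assumptions. The optimal recovery time under generator coverage is governed by $\kappa(\theta^\star)$, and deadline search attains it with a uniform remainder of optimal order.

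We retain generator coverage, a finite action set and the term $\delta$. Optimality is in the worst case over generators. If the target is revealed early, a target-aware design can be faster, by at most $\kappa(\theta^\star)$ to first order. The constant $\Lambda$ is large, so the gains concern small $\delta$. We do not claim an efficient implementation for infinite $\Theta$. The model in Theorem 4 depends on $\delta$, and a fixed model may admit a smaller remainder.

# Supplements

## A From Readiness to Recovery

*Proof of Lemma 1.* For $s\ge\tau$, let $F_s$ be the event that $V_\tau\subseteq H$, $\theta^\star\in V_s$, and no target is certified after the generator call of round $s$. Let $F_s^-\supseteq F_s$ be the same event just before that call.

On $F_s^-$ we have $\varnothing\ne V_s\subseteq H$, so Assumption 1 gives $\mathbb P(F_s)\le(1-q)\mathbb P(F_s^-)$. A certified target stays certified while $\theta^\star$ survives, so $F_s^-\subseteq F_{s-1}$ for $s>\tau$. Hence $\mathbb P(F_t)\le(1-q)^{t-\tau+1}$.

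Failure at round $t$ implies one of the events $\{\theta^\star\notin V_t\}$, $\{\theta^\star\in V_\tau,\ V_\tau\not\subseteq H\}$ and $F_t$. A union bound completes the proof. ∎

## B Analysis of Frontier Search

### B.1 Proof of Theorem 1

**Every round has a witness.** Suppose $|V_{s-1}|\ge2$. Let $\Gamma'\ge\Gamma_{\rm all}$ be the value of the program solved by $\rho_s$. We claim that each $A$ with $\rho_s(A)>0$ has $d_A\ge\Gamma'$ on some pair in $\mathcal P_{s-1}$.

Otherwise $\rho_s(A)<1$. Deleting $A$ and renormalizing would then give every pair a value strictly above $(\Gamma'-\rho_s(A)\Gamma')/(1-\rho_s(A))=\Gamma'$, which contradicts optimality.

By the definition of $\Delta_\lambda$, round $s$ therefore almost surely has a *witness*: a state $\vartheta\in V_{s-1}\setminus\{\theta^\star\}$ with $\mathrm{KL}^\lambda_{A_s}(\theta^\star,\vartheta)\ge\Delta_\lambda$.

**Counting.** Let $c_t(\vartheta)$ count the rounds $s\le t$ with $\mathrm{KL}^\lambda_{A_s}(\theta^\star,\vartheta)\ge\Delta_\lambda$. If $|V_\tau|\ge2$, then rounds $1,\dots,\tau+1$ all have witnesses. Some state is a witness in more than $\lfloor\tau/(n-1)\rfloor$ of these rounds, and some action is played in more than $\lfloor\tau/k\rfloor$ of them. In each case, consider the last such round and its witness. The better of the two cases gives $t\le\tau$ and $\vartheta\ne\theta^\star$ with
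$$\vartheta\in V_t,\qquad c_t(\vartheta)\ge\lfloor\tau/m\rfloor.\tag{6}$$

**Concentration.** For fixed $\vartheta$, put
$$Z_t(\vartheta):=\big(\ell_t(\vartheta)/\ell_t(\theta^\star)\big)^\lambda e^{\lambda\Delta_\lambda c_t(\vartheta)}.$$
Given the past and $A_t$, the $\lambda$-th power of the one-step likelihood ratio has mean $\exp\{-\lambda\mathrm{KL}^\lambda_{A_t}(\theta^\star,\vartheta)\}$. So $Z_t(\vartheta)$ is a nonnegative supermartingale starting at one.

If $\vartheta\in V_t$, then $\ell_t(\theta^\star)/\ell_t(\vartheta)<e^b$. Thus (6) implies $Z_t(\vartheta)\ge\exp\{\lambda(\Delta_\lambda\lfloor\tau/m\rfloor-b)\}$. Ville's inequality and a union bound over $n-1$ states prove the first claim.

For a target $H$, the event $\{\theta^\star\in V_\tau,\ V_\tau\not\subseteq H\}$ implies $|V_\tau|\ge2$. Lemma 1 gives the second claim. ∎

### B.2 Proof of Proposition 2

Let $L>1$. Work on the event $\sup_tE_t(0)<e^{\sqrt L}$, whose probability tends to one.

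Suppose that $V_t=\{0,\dots,i\}$ with $i\ge1$, and that only actions $\ge i$ have been played. The only archived claim is $\{i\}$, and it is not certified. The frontier pairs of Yang et al. are then the pairs across this claim, namely $(i,j)$ for $j<i$.

Playing action $i$ gives value $1$ in (3). The pair $(i,i-1)$ has value at most $1-(1-a)\rho(0)$, so an optimizer has $\rho(0)=0$. The pair $(i,0)$ then has value $\rho(i)$, which forces $\rho(i)=1$.

All states $j<i$ have the same likelihood as state $0$. Hence $E_t(j)=E_t(0)$, and these states survive. By induction, the states $n-1,\dots,1$ are excluded one at a time.

Since $E_t(i)=E_t(0)\ell_t(0)/\ell_t(i)$, excluding $i$ requires $\log(\ell_t(0)/\ell_t(i))>L-\sqrt L$. This log-ratio is a random walk with i.i.d. steps of mean one, and it moves only when action $i$ is played. By the strong law, each of the $n-1$ phases lasts at least $(1-o(1))L$ rounds with probability tending to one. ∎

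## C Regularity of the Two Model Classes

*Proof of Lemma 2.*

**Finite models.** Stability holds with $C^2=\max\gamma/\min\gamma$, both taken over distinct pairs.

The Rényi divergence $\mathrm{KL}^\lambda_A$ converges to $\mathrm{KL}_A$ as $\lambda\downarrow0$ (van Erven and Harremoës, 2014). Choose $\lambda$ such that $\mathrm{KL}_A^\lambda\ge(1-\eta)\mathrm{KL}_A$ for all of the finitely many arguments. Then each process
$$\big(\ell_t(\vartheta)/\ell_t(\theta)\big)^\lambda\exp\{\lambda(1-\eta)I(N_t;\theta,\vartheta)\}$$
is a $\mathbb P_\theta$-supermartingale. With probability at least $1-e^{-y}$, all $n$ of them stay below $ne^y$. Since $E_t(\vartheta)\ge w_{\min}\ell_t(\theta)/\ell_t(\vartheta)$, growth holds with $r_t=\log(1/w_{\min})+\lambda^{-1}\log n$.

**Gaussian models.** Here $\mathrm{KL}_A(\theta,\vartheta)=\|\theta_A-\vartheta_A\|^2/2$, so stability is the triangle inequality.

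Following Robbins (1970), let $E_t(\vartheta)$ be the average of $\ell_t(\vartheta+\xi)/\ell_t(\vartheta)$ over $\xi\sim\mathcal N(0,\omega\,\mathrm{Id})$ in the ambient space, with $\omega:=2/\eta-1$. This is a $\mathbb P_\vartheta$-martingale. In terms of the sample means $\hat\mu_A$,
$$
\log E_t(\vartheta)=\sum_{A:N_{t,A}\ge1}\Big[\frac{\omega N_{t,A}}{1+\omega N_{t,A}}\cdot\frac{N_{t,A}\|\hat\mu_A-\vartheta_A\|^2}2-\frac\nu2\log(1+\omega N_{t,A})\Big].
$$
Put $Q_t(\vartheta):=\sum_AN_{t,A}\|\hat\mu_A-\vartheta_A\|^2/2$ and $a_t:=\frac{k\nu}2\log(1+2Jt)$. Then $\log E_t(\vartheta)\ge(1-\eta/2)Q_t(\vartheta)-a_t$. By Ville's inequality, with $\mathbb P_\theta$-probability at least $1-e^{-y}$, we have $(1-\eta/2)Q_t(\theta)\le y+a_t$ for all $t$.

Young's inequality gives
$$Q_t(\vartheta)\ge(1-\eta/2)I(N_t;\theta,\vartheta)-(2/\eta-1)Q_t(\theta).$$
Combining these bounds yields $\log E_t(\vartheta)\ge(1-\eta)I(N_t;\theta,\vartheta)-(2/\eta)(y+a_t)$. ∎

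**Measurable planning.** In a Gaussian model, $V_t^\zeta$ is relatively open in $\Theta$. Fix a sequence of states whose pairs $(\theta,\kappa(\theta))$ are dense in the graph of $\kappa$. Step 3 of Algorithm 1 can take the first qualifying member of this sequence, so only countably many schedules are needed.

## D Recovery of Deadline Search

### D.1 Proof of Theorem 2

Write $\kappa^\star:=\kappa(\theta^\star)$.

**Cost.** The quotas are nondecreasing in $s$. Call plan $j$ *active* at stage $s$ if $2^j<s\le2^{j+J}$. At most $J$ plans are active, and exactly $J$ are active when $s\ge2^J$. The plans with $2^{j+J}<s$ have total mass $\sum_j2^{j+J}<2s$. Hence stage $s$ ends by round
$$
\eta s+\eta(Js+2s)+k=(1+3\eta)s+k\le2s+k.\tag{7}
$$
An active plan satisfies $\beta(s)\le\beta_j\le\beta(2^Js)$.

**Good event.** With probability at least $1-2\zeta$, growth holds with $y=\log(1/\zeta)$ and $\theta^\star\in V_t^\zeta$ for all $t$. We work on this event, which does not depend on $H$. By (7), at the end of any stage $s$, every $\vartheta$ satisfies
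$$
\log E_t(\vartheta)\ge(1-\eta)I(X(s);\theta^\star,\vartheta)-g(s)+\log(1/\zeta).\tag{8}
$$

**Accuracy of the plans.** Since $\theta^\star$ is available in Step 3, we have $\kappa(\theta_j)\le(1+\eta)\kappa^\star$.

At the end of stage $2^j$, every action has been played at least $\eta2^j/k$ times, and $\log E_t(\theta_j)<\log(1/\zeta)$. So (8) gives $\gamma(\theta^\star,\theta_j)\le2kJ\,g(2^j)/2^j$. If plan $j$ is active at stage $s$, it follows that
$$
C^2s\,\gamma(\theta^\star,\theta_j)\le2^{J+1}C^2kJ\,g(2^j)=\eta^2\Lambda g(2^j)\le\eta^2\beta_j.\tag{9}
$$

**Every active plan meets the deadline.** Let $s=s_H$, let $\vartheta\notin H$, and let $j$ be active. By stability, (5) and (9),
$$
\sqrt{s\gamma(\theta_j,\vartheta)}\ge\sqrt{s\gamma(\theta^\star,\vartheta)}-\eta\sqrt{\beta_j}\ge(1+\eta)\sqrt{\kappa(\theta_j)\beta_j}-\eta\sqrt{\beta_j}\ge\sqrt{\kappa(\theta_j)\beta_j}.
$$
The last step uses $\kappa\ge1$. Thus $\vartheta\ne\theta_j$ and $s/\beta_j\ge\kappa(\theta_j)/\gamma(\theta_j,\vartheta)$. Definition (4) gives $I(x^{(j)}(s);\theta_j,\vartheta)\ge\beta_j$.

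The weights $x^{(j)}(s)$ sum to $s$. Minkowski's inequality with these weights, stability and (9) yield
$$
\sqrt{I(x^{(j)}(s);\theta^\star,\vartheta)}\ge\sqrt{\beta_j}-C\sqrt{s\gamma(\theta^\star,\theta_j)}\ge(1-\eta)\sqrt{\beta_j}.
$$

**Averaging.** Information is linear in the counts, and $J$ plans of weight $1/J$ are active. Hence $I(X(s);\theta^\star,\vartheta)\ge(1-\eta)^2\beta(s)$. By (8),
$$\log E_t(\vartheta)\ge L+(\Lambda-1)g(s)\ge L.$$
Every $\vartheta\notin H$ is therefore excluded by the end of stage $s_H$. By (7), this stage ends by round $T_H$, which proves the first claim.

**Tail.** Let $y$ be the number for which the exponential term in $R_\tau$ equals $e^{-y}$. We may assume $y>0$. By (7), stage $\lfloor(\tau-k)/2\rfloor$ is complete at round $\tau$. Therefore
$$I(N_\tau;\theta^\star,\vartheta)\ge\frac{\eta\gamma_H}{k}\Big\lfloor\frac{\tau-k}2\Big\rfloor\quad\text{for all }\vartheta\notin H .$$
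With probability at least $1-e^{-y}$, growth then gives $\log E_\tau(\vartheta)\ge L$ for all $\vartheta\notin H$. Lemma 1 completes the proof. ∎

### D.2 Proof of Corollary 1

Let $c_\eta:=((1+\eta)/(1-\eta))^3$, so that $(1+3\eta)c_\eta=1+9\eta+O(\eta^2)$.

(a) The function $g$ is constant in $s$ and of order $\log L$. Hence $T_H=(1+3\eta)c_\eta\kappa^\star L/\gamma_H+O(\log L)$. Choose $J$ so that $(1+3\eta)c_\eta<1+\alpha$.

(b) Put $s:=\max\{2^J,\lceil c_\eta\kappa^\star(L+L^{3/4})/\gamma_H\rceil\}$. All implied constants below depend only on $k$ and $\nu$.

Since $\kappa^\star\le k$ and $\gamma_H\ge e^{-L^{1/4}}$, we have $\log s=O(L^{1/4})$. Lemma 2 gives $g(2^Js)=O(L^{1/4}\log L)$, while $\Lambda=O(L^{1/4}\log^3L)$. So $\Lambda g(2^Js)\le L^{3/4}$ for large $L$. Then $s$ satisfies (5), and $s_H\le s$.

The claim follows from $2^J\le L^{1/4}$ and $9\eta=(36\log2+o(1))/\log L$, because $36\log2<30$. ∎

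## E Lower Bounds

### E.1 Change of Measure

By the chain rule, the divergence between the laws of the $t$-round history under $\theta$ and $\vartheta$ is $I(\mathbb E_\theta N_t;\theta,\vartheta)$. Validity gives $\mathbb P_\vartheta(\vartheta\notin V_t)\le\delta$. Data processing and the Bernoulli bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ then give
$$
\mathbb P_\theta(\vartheta\notin V_t)\ge p\quad\Longrightarrow\quad I(\mathbb E_\theta N_t;\theta,\vartheta)\ge L_p.\tag{10}
$$
In particular, $\mathbb P(V_t\subseteq H)\ge p$ forces $tD_H\ge L_p$. Pinsker's inequality similarly gives $\mathbb P(V_t\subseteq H)\le\delta+\sqrt{t\gamma_H/2}$. These are the two facts quoted in §2.2.

### E.2 Proof of Theorem 3

Assume $L_p>0$, since otherwise there is nothing to prove. Run the procedure against the *silent* generator, which never proposes anything. Let $\bar x_\theta$ be the linear interpolation of $t\mapsto\mathbb E_\theta N_t$ in this run. It is a schedule.

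The run against $\mathsf G_\vartheta$ agrees with the silent run until $\vartheta$ is excluded, and recovery cannot occur earlier. So timeliness at $\theta$ and (10), applied to the silent run, give
$$
I\big(\bar x_\theta(c/\gamma(\theta,\vartheta));\theta,\vartheta\big)\ge L_p\quad\text{for all }\vartheta\ne\theta.\tag{11}
$$
The schedule $s\mapsto\bar x_\theta(L_ps)/L_p$ is then feasible in (4) with constant $c/L_p$. Take $\theta=\theta^\star$. ∎

### E.3 Proof of Theorem 4

The model has two teams of actions. Its deadlines nearly freeze each team's share of the budget across $S$ scales. The last deadline requires the correct team, which the learner cannot identify at the first scale.

**Construction.** Let the teams be $\mathcal T_0=\{1,2\}$ and $\mathcal T_1=\{3,4\}$. At level $i$, a team's *leader* is its first action if $i$ is even and its second action if $i$ is odd. The other action is the *follower*. Define vectors $z\in\mathbb R^4$ of two kinds.

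* *Common vectors.* For each level $0\le i\le S$ and each team, $z$ equals $1$ on its leader, $-2$ on its follower and $0$ elsewhere.
* *Terminal vectors.* For $e\in\{0,1\}$, $z$ equals $1$ on $\mathcal T_e$ and $-8$ on $\mathcal T_{1-e}$. Its level is $S$.

A vector $z$ of level $i$ defines the profile $v=2^{-i}(\mathbf 1+z/8)\ge0$, with $\max_Av_A=\frac98\,2^{-i}$. Every schedule $x$ satisfies
$$
\langle v,x(2^i)\rangle=1+\frac{\langle z,x(2^i)\rangle}{8\cdot2^i}.\tag{12}
$$

Let $W$ be the set of the $2(S+1)$ common profiles, and let $v^0,v^1$ be the terminal profiles. Put $h:=9\cdot2^{-S}$. The states are the pairs $(e,v)$ with $e\in\{0,1\}$ and $v\in W\cup\{0,v^e\}$. State $(e,v)$ has mean $(\sqrt{2v_A},\,e\sqrt{2h})$ under action $A$. With $\theta^e:=(e,0)$,
$$
\mathrm{KL}_A\big(\theta^e,(e',v)\big)=v_A+h\,\mathbf 1\{e\ne e'\}.
$$
The number of states and the bounds on $\gamma$ follow.

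**The bound $\kappa(\theta^e)\le9/8$.** Let $x$ use only team $\mathcal T_e$. At each time $2^i$, $i\ge0$, give the leader $\frac23\,2^i$ and the follower $\frac13\,2^i$. Interpolate linearly, starting from $x(0)=0$. The counts are nondecreasing, so $x$ is a schedule. It satisfies $\langle z,x(2^i)\rangle\ge0$ for each common vector of level $i$, and for the terminal vector of $e$ at $i=S$.

We check (4) with constant $9/8$ for the three types of alternative.

* For $(e,v)$ with $v$ of level $i$, the deadline is $2^i$. By (12), the information is at least $1$.
* For $(1-e,v)$ with $v\in W$ of level $i$, put $\mu:=\max_Av_A$. The deadline is $s=\frac98/(\mu+h)\le2^i$. The map $\langle v,x(\cdot)\rangle$ is $\mu$-Lipschitz, so the information is at least $1-\mu(2^i-s)+hs=1$.
* For $(1-e,0)$ and $(1-e,v^{1-e})$, we have $\gamma\le\frac98h$. The deadline is at least $1/h$, and every action has divergence at least $h$.

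**Consequence of timeliness.** Put $a:=8c/9$. We may assume $L_p>0$ and $a\le2L$, since the claim is otherwise immediate. By (11), $a>0$. Let $\xi:=1-L_p/a$, and define the schedules $x^e(s):=\bar x_{\theta^e}(as)/a$.

Apply (11) at $\theta^e$ to the alternative $(e,v)$. With (12), this gives
$$
\langle z,x^e(2^i)\rangle\ge-8\xi\,2^i\tag{13}
$$
for each common vector of level $i$, and for the terminal vector of $e$ at $i=S$.

**The wrong team starts large.** The interpolated counts at time $a$ depend on the first $\lceil a\rceil$ actions, and hence on fewer than $a$ measurements. The divergence between their laws under $\theta^0$ and $\theta^1$ is at most $ah\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$.

The shares of $\mathcal T_1$ in $x^0(1)$ and $x^1(1)$ therefore differ by at most $1/10$. So for some $e$, the wrong team $\mathcal T_{1-e}$ has share at least $9/20$ in $x^e(1)$. Fix this $e$.

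**The wrong team shrinks slowly.** Let $2^iy_i$ be the count of the wrong team's level-$i$ leader in $x^e(2^i)$. Adding twice the share bound to (13) at level $0$ gives
$$3y_0\ge\tfrac9{10}-8\xi .$$
The leader at level $i$ is the follower at level $i+1$, and counts never decrease. So (13) at level $i+1$ gives
$$y_{i+1}\ge y_i-8\xi .$$
Finally, (13) for the terminal vector shows that the wrong team's share at time $2^S$ is at most $(1+8\xi)/9$. Combining the three bounds,
$$
\frac3{10}-\frac{8\xi}3-8S\xi\le y_S\le\frac{1+8\xi}9 .
$$
Thus $8\xi(S+4/9)\ge17/90$, and so $\xi\ge1/(50(S+1))$. Since $c=\frac98L_p/(1-\xi)\ge\frac98(1+\xi)L_p$, the theorem follows. ∎
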